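\documentclass[3p]{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\real}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\longthmtitle}[1]{\mbox{}\emph{(#1):}}
\newcommand{\demo}{\hfill$\bullet$}

\begin{document}

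\begin{frontmatter}
\title{\bf A Short Proof of a Universal Formula for Safe Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We revisit the universal formula of Mestres, Cort\'es, and Sontag, which selects an input satisfying finitely many strictly feasible affine inequalities by minimizing a sum of quadratic-over-affine terms. Their theorem states that this sum is strictly convex and has a unique minimizer, which depends smoothly on the coefficients. We give a short proof based on one observation: each numerator is positive wherever its denominator is not. Strict convexity then follows from a polynomial division in one variable, and existence from the compactness of an intersection of balls. The implicit function theorem shows directly that the minimizer is real analytic. The proof needs no formula for the Hessian matrix, no boundary asymptotics, and no localization of nearby minimizers. It also extends to finitely many strictly feasible constraints that are convex in the input, giving a $\Cc^l$ controller from $\Cc^{l+1}$ constraints for $l\geq1$.
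\end{abstract}

\begin{keyword}
Universal formula \sep smooth feedback \sep control Lyapunov function \sep control barrier function
\end{keyword}
\end{frontmatter}

\section{Introduction}

Certificates of stability and safety reduce control design to a selection problem. At each state they specify a set of admissible inputs, and one must choose an element of this set that varies regularly with the state. A universal formula makes the choice using only the coefficients of the inequalities that define the set. The purpose of this note is to give a short proof that one such formula, valid for any finite number of strictly feasible affine inequalities, is well defined and smooth.

\subsection{Literature Review}

For control-affine systems, control Lyapunov functions (CLFs)~\cite{Artstein} and control barrier functions (CBFs)~\cite{Ames} impose affine inequalities on the input. Under strict feasibility, a partition of unity produces a smooth selection~\cite{Artstein,OngCortes}, but no formula for it. Sontag~\cite{Sontag} gave a formula for one inequality and proved its analyticity with the implicit function theorem. Cohen et al.~\cite{Cohen} developed this approach into families of smooth safety filters. Explicit formulas for a CLF and a CBF together appear in~\cite{OngCortes} and, for a single input, in~\cite{WangKrstic}. The weighted centroids of~\cite{OngCohen} cover several further classes of constraints, such as those with linearly independent normals.

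Mestres, Cort\'es, and Sontag~\cite{MCS} treat any finite, strictly feasible system of affine inequalities. Their formula is the minimizer of the function~\eqref{eq:J} below, and theirs is the only proof of its properties that we know. It computes the Hessian matrix of each summand and establishes positivity through a discriminant and the Cauchy--Schwarz inequality. It then invokes the divergence of the function at the boundary of its domain and at infinity. Finally, it confines the minimizers for nearby coefficients by means of two neighborhoods, and applies the implicit function theorem.

Convexity of quadratic-over-affine functions of this kind is classical~\cite[Chapter~3]{Boyd}, and Bector~\cite{Bector} proved it for concave denominators as well. Convexity alone does not give the nonsingular Hessian required here. For instance, $\norm{\bk}^2$ divided by a linear form is linear along rays from the origin.

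\subsubsection*{Statement of Contributions}

Our first contribution is a shorter proof of the main result of~\cite{MCS}, which consists of its Proposition~3.1, its Lemma~3.2, and the accompanying statements on the minimizer and the controller. We add no hypotheses. A single sign condition,~\eqref{eq:sign} below, yields both the positivity of the Hessian and the existence of the minimizer, and the localization step is removed. Our second contribution is to show that the same proof applies to constraints that are convex in the input and at least twice continuously differentiable. Non-affine constraints are listed as future work in~\cite{MCS}.

The function being minimized and the affine theorem are due to~\cite{MCS}. We keep the use of the implicit function theorem from~\cite{Sontag,MCS}. Applying it to the stationarity equation of a barrier function is a standard technique~\cite{Fiacco}, as is testing convexity along lines~\cite{Boyd}.

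\subsubsection*{Notation}

We write $[N]=\{1,\dots,N\}$, use boldface for vectors, and let $\norm{\cdot}$ be the Euclidean norm. The class $\Cc^l$ consists of the maps with $l$ continuous derivatives, where $0\leq l\leq\infty$. Primes denote derivatives with respect to a scalar variable~$t$.

Beyond elementary calculus, we use only the following form of the implicit function theorem~\cite{KrantzParks}. Let $\Omega\subset\real^d\times\real^m$ be open and let $G:\Omega\to\real^m$ be real analytic (respectively, $\Cc^l$ with $l\geq1$). Suppose that $G(\bp_0,\bk_0)=\bzero$ and that $\frac{\partial G}{\partial\bk}(\bp_0,\bk_0)$ is invertible. Then there is a real analytic (respectively, $\Cc^l$) map $\kappa$, defined near $\bp_0$ and with graph in $\Omega$, such that $\kappa(\bp_0)=\bk_0$ and $G(\bp,\kappa(\bp))=\bzero$.

\section{Problem Statement}

Let $\dot{\bx}=f(\bx)+g(\bx)\bu$ be a system with state $\bx\in\real^n$ and input $\bu\in\real^m$. The input is subject to $N\geq1$ constraints
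\begin{align}\label{eq:constraints}
  a_i(\bx)+b_i(\bx)^\top\bu<0,\qquad i\in[N].
\end{align}
We denote by $\Fc$ the set of states at which~\eqref{eq:constraints} has a solution $\bu$.

\begin{example}\longthmtitle{Safe stabilization}
Requiring $\dot V<-W$ for a CLF $V$ and a decay rate $W$ gives $a_1=\nabla V^\top f+W$ and $b_1=g^\top\nabla V$. Requiring $\dot h>-\alpha(h)$ for a CBF $h$ and a rate function $\alpha$ gives $a_2=-\nabla h^\top f-\alpha(h)$ and $b_2=-g^\top\nabla h$. \demo
\end{example}

\begin{assumption}\longthmtitle{Regularity of the data}\label{as:data}
There is an $l$ with $0\leq l\leq\infty$ such that every $a_i:\real^n\to\real$ and every $b_i:\real^n\to\real^m$ is $\Cc^l$.
\end{assumption}

The vectors $b_i(\bx)$ may vanish or be linearly dependent, and the set of admissible inputs may be unbounded. The problem solved in~\cite{MCS} is the following.

\begin{problem}\label{pb:selection}
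Under Assumption~\ref{as:data}, construct a $\Cc^l$ feedback on $\Fc$ whose value at each state solves~\eqref{eq:constraints}.
\end{problem}

\section{A Short Proof of the Universal Formula for Affine Constraints}

Given coefficients $\bp=(A_1,\dots,A_N,\bB_1,\dots,\bB_N)\in\real^{N+mN}$, define on all of $\real^m$ the polynomials
\begin{align*}
  s_i(\bk)=-A_i-\bB_i^\top\bk,\qquad
  q_i(\bk)=\tfrac12\big(\norm{\bB_i}^2+\norm{\bk}^2\big).
\end{align*}
Let $\Kc_{\bp}$ be the open convex set where all the $s_i$ are positive, and let $\Pc=\{\bp:\Kc_{\bp}\neq\emptyset\}$. The function introduced in~\cite{MCS} is
\begin{align}\label{eq:J}
  J_{\bp}(\bk)=\sum_{i=1}^N\frac{q_i(\bk)}{s_i(\bk)},\qquad \bk\in\Kc_{\bp}.
\end{align}
The next statement is the main result of that paper, with $\Cc^\infty$ strengthened to real analytic in~(iii).

\begin{theorem}\longthmtitle{Universal formula}\label{thm:main}
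\begin{enumerate}
\item[(i)] For each $\bp\in\Pc$, the Hessian of $J_{\bp}$ is positive definite on $\Kc_{\bp}$. In particular, $J_{\bp}$ is strictly convex.
\item[(ii)] For each $\bp\in\Pc$, the function $J_{\bp}$ has exactly one minimizer $k^*(\bp)\in\Kc_{\bp}$.
\item[(iii)] The set $\Pc$ is open and $k^*:\Pc\to\real^m$ is real analytic.
\end{enumerate}
Consequently, under Assumption~\ref{as:data}, Problem~\ref{pb:selection} is solved by
\begin{align}\label{eq:controller}
  u^*(\bx)=k^*\big(a_1(\bx),\dots,a_N(\bx),b_1(\bx),\dots,b_N(\bx)\big).
\end{align}
\end{theorem}

\begin{proof}
Let $\bp\in\Pc$, so that each $s_i$ is positive somewhere. If $s_i$ also takes a nonpositive value, then it is not constant, and so $\bB_i\neq\bzero$. Hence, for every $\bk\in\real^m$,
\begin{align}\label{eq:sign}
  s_i(\bk)\leq0\quad\Longrightarrow\quad q_i(\bk)>0 .
\end{align}

$\bullet$ \underline{Strict convexity:}
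Fix $\bk\in\Kc_{\bp}$, $\bv\neq\bzero$, and $i\in[N]$, and put $q(t)=q_i(\bk+t\bv)$ and $s(t)=s_i(\bk+t\bv)$. If $s$ is constant, then $(q/s)''=\norm{\bv}^2/s>0$. Otherwise $s$ has a root $t_0$, and dividing the quadratic $q$ by $s$ leaves the remainder $q(t_0)$:
\begin{align*}
  \frac{q(t)}{s(t)}=\ell(t)+\frac{q(t_0)}{s(t)},\qquad \ell\text{ affine}.
\end{align*}
Here $q(t_0)>0$ by~\eqref{eq:sign}, and $(1/s)''=2(s')^2/s^3>0$ at $t=0$. Thus $(q/s)''(0)>0$ in both cases. Summing over $i$ proves~(i).

$\bullet$ \underline{Existence and uniqueness:}
Let $c\geq0$ be any value taken by $J_{\bp}$, and set
\begin{align*}
  \Dc=\{\bk\in\real^m: q_i(\bk)\leq c\,s_i(\bk)\text{ for all }i\in[N]\}.
\end{align*}
The $i$th inequality has the form $\norm{\bk+c\bB_i}^2\leq\text{const}$, so $\Dc$ is compact. By~\eqref{eq:sign}, $\Dc\subset\Kc_{\bp}$. Since the summands in~\eqref{eq:J} are nonnegative, $\Dc$ contains the nonempty set where $J_{\bp}\leq c$. The minimum of the continuous function $J_{\bp}$ on $\Dc$ is therefore its minimum on $\Kc_{\bp}$. Strict convexity gives uniqueness, which proves~(ii).

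$\bullet$ \underline{Smoothness:}
The set $\Omega=\{(\bp,\bk):\bk\in\Kc_{\bp}\}$ is open, and so is its projection $\Pc$. The map $G(\bp,\bk)=\nabla J_{\bp}(\bk)$ is rational with no poles in $\Omega$, and $\partial G/\partial\bk$ is invertible by~(i). For any $\bp_0\in\Pc$, the implicit function theorem at $(\bp_0,k^*(\bp_0))$ gives an analytic map $\kappa$ near $\bp_0$ such that $\kappa(\bp)\in\Kc_{\bp}$ is a critical point of $J_{\bp}$. A critical point of a convex function is a minimizer, so $\kappa=k^*$ near $\bp_0$. This proves~(iii).

Finally, $\Fc$ is the preimage of $\Pc$ under the $\Cc^l$ map sending a state to its coefficients. Thus $\Fc$ is open, $u^*$ is $\Cc^l$, and~\eqref{eq:constraints} holds because $k^*(\bp)\in\Kc_{\bp}$.
\end{proof}

The balls that appear in the proof also identify the minimizer when there is a single constraint.

\begin{remark}\longthmtitle{Recovering Sontag's formula}
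Let $N=1$ and $\bp\in\Pc$, and drop the index. If $\bB=\bzero$, then $J_{\bp}(\bk)=\norm{\bk}^2/(2|A|)$ and $k^*(\bp)=\bzero$. Otherwise, the ball $\{q\leq cs\}$ has center $-c\bB$ and squared radius $c^2\norm{\bB}^2-2cA-\norm{\bB}^2$. It shrinks to a point when $c$ equals
\begin{align*}
  \lambda=\frac{A+\sqrt{A^2+\norm{\bB}^4}}{\norm{\bB}^2}>0 .
\end{align*}
By~\eqref{eq:sign} this point is feasible, and it is then the only point where $J_{\bp}\leq\lambda$. Hence $k^*(\bp)=-\lambda\bB$, which is the formula of~\cite{Sontag} for every~$m$. The case $m=1$ is~\cite[Remark~3.3]{MCS}. \demo
\end{remark}

\begin{remark}\longthmtitle{Weights and scaling}
The proof uses only that each $q_i$ is a nonnegative quadratic polynomial with positive definite Hessian, satisfies~\eqref{eq:sign}, and depends analytically on the parameters. In this generality the balls become ellipsoids. Theorem~\ref{thm:main} therefore holds for $q_i=\frac{w_i}{2}(\norm{\bB_i}^2+r\norm{\bk}^2)$ with $w_i>0$ and $r>0$. This covers the weighted formula of~\cite[Remark~3.5]{MCS}. It also covers the rescaling of~\cite[Lemma~4.1]{MCS}: passing from $(\bp,r)=(\bp,1)$ to $(\bp/M,1/M^2)$, with $M>0$, divides the cost by $M$ and preserves its minimizer. The value $r=0$, which this rescaling never produces, has to be excluded. For that value the cost is constant in any direction orthogonal to all the $\bB_i$. \demo
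\end{remark}

\section{Extension of the Universal Formula to Convex Constraints}

Condition~\eqref{eq:sign} remains true when $s_i$ is replaced by a larger function. Since a concave function lies below its tangents, the proof carries over to constraints $\gamma_i(\bx,\bu)<0$ that are convex in $\bu$, such as the bound $\norm{\bu}^2<1$. For each $\bx$, we now take
\begin{align*}
  s_i(\bk)=-\gamma_i(\bx,\bk),\qquad
  \bB_i=\nabla_{\bu}\gamma_i(\bx,\bzero),\qquad
  q_i(\bk)=\tfrac12\big(\norm{\bB_i}^2+\norm{\bk}^2\big),
\end{align*}
and define $J_{\bx}=\sum_{i=1}^N q_i/s_i$ on the open convex set $\Kc_{\bx}$ where all the $s_i$ are positive. For affine constraints this is again~\eqref{eq:J}.

\begin{proposition}\longthmtitle{Convex constraints}\label{prop:convex}
Let $1\leq l\leq\infty$, and let $\gamma_1,\dots,\gamma_N:\real^n\times\real^m\to\real$ be $\Cc^{l+1}$ and convex in their second argument. Whenever $\Kc_{\bx}\neq\emptyset$, the function $J_{\bx}$ is strictly convex and has a unique minimizer $u^*(\bx)\in\Kc_{\bx}$. The map $u^*$ is $\Cc^l$ on the open set $\{\bx:\Kc_{\bx}\neq\emptyset\}$.
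\end{proposition}

\begin{proof}
Fix $\bx$ with $\Kc_{\bx}\neq\emptyset$. If $q_i(\bk)=0$, then $\bk=\bzero$ and $\nabla s_i(\bzero)=\bzero$. In that case $\bk$ maximizes the concave function $s_i$, so $s_i(\bk)>0$. Hence~\eqref{eq:sign} holds, and we can follow the three steps in the proof of Theorem~\ref{thm:main}.

For the first step, restrict $q_i$ and $s_i$ to a line as before, and let $\bar s(t)=s(0)+s'(0)t$. By concavity, $\bar s\geq s$ and $s''(0)\leq0$. By~\eqref{eq:sign}, $q$ is positive at any root of $\bar s$, so the affine argument gives $(q/\bar s)''(0)>0$. Since $s$ and $\bar s$ agree to first order at $0$,
\begin{align*}
  (q/s)''(0)=(q/\bar s)''(0)-\frac{q(0)\,s''(0)}{s(0)^2}>0 .
\end{align*}
Thus the Hessian of $J_{\bx}$ is positive definite.

For the second step, $\Dc$ is closed, and it is bounded because $s_i(\bk)\leq s_i(\bzero)-\bB_i^\top\bk$. The rest of that step is unchanged.

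For the third step, the map $(\bx,\bk)\mapsto\nabla J_{\bx}(\bk)$ is $\Cc^l$ on the open set $\{(\bx,\bk):\bk\in\Kc_{\bx}\}$, whose projection is the domain of $u^*$. The implicit function theorem gives a $\Cc^l$ family of critical points near each state in this domain. By convexity, this family coincides with $u^*$.
\end{proof}

\section{Conclusions, Limitations, and Future Work}

We have derived the strict convexity of~\eqref{eq:J} and the existence of its minimizer from the sign condition~\eqref{eq:sign}, after which the implicit function theorem gives analyticity at once. The same condition handles strictly feasible $\Cc^{l+1}$ constraints that are convex in the input, for $l\geq1$. With several constraints, the controller is still defined through a minimization. We have not revisited the closed-loop analysis or the neural network approximations of~\cite{MCS}. Our results also say nothing about states where strict feasibility fails, such as the equilibrium in a stabilization problem. A natural next step is to determine when the controller extends continuously to those states.

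\begin{thebibliography}{12}

\bibitem{Artstein}
Z.~Artstein. Stabilization with relaxed controls. \emph{Nonlinear Analysis}, 7(11):1163--1173, 1983.

\bibitem{Ames}
A.~D. Ames, X.~Xu, J.~W. Grizzle, and P.~Tabuada. Control barrier function based quadratic programs for safety critical systems. \emph{IEEE Transactions on Automatic Control}, 62(8):3861--3876, 2017.

\bibitem{OngCortes}
P.~Ong and J.~Cort\'es. Universal formula for smooth safe stabilization. In \emph{IEEE Conference on Decision and Control}, pages 2373--2378, 2019.

\bibitem{Sontag}
E.~D. Sontag. A ``universal'' construction of Artstein's theorem on nonlinear stabilization. \emph{Systems \& Control Letters}, 13(2):117--123, 1989.

\bibitem{Cohen}
M.~H. Cohen, P.~Ong, G.~Bahati, and A.~D. Ames. Characterizing smooth safety filters via the implicit function theorem. \emph{IEEE Control Systems Letters}, 7:3890--3895, 2023.

\bibitem{WangKrstic}
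B.~Wang and M.~Krstic. Universal formula families for safe stabilization of single-input nonlinear systems. arXiv:2603.22654, 2026.

\bibitem{OngCohen}
P.~Ong, M.~H. Cohen, A.~D. Ames, and J.~Cort\'es. Construction of universal safe stabilizing formulas with weighted centroid methodology. arXiv:2611.29089, 2026.

\bibitem{MCS}
P.~Mestres, J.~Cort\'es, and E.~D. Sontag. Universal formulas for safe control and their neural network approximations. arXiv:2505.24744, 2025.

\bibitem{Boyd}
S.~Boyd and L.~Vandenberghe. \emph{Convex Optimization}. Cambridge University Press, 2004.

\bibitem{Bector}
C.~R. Bector. Programming problems with convex fractional functions. \emph{Operations Research}, 16(2):383--391, 1968.

\bibitem{Fiacco}
A.~V. Fiacco and G.~P. McCormick. \emph{Nonlinear Programming: Sequential Unconstrained Minimization Techniques}. Wiley, 1968.

\bibitem{KrantzParks}
S.~G. Krantz and H.~R. Parks. \emph{The Implicit Function Theorem: History, Theory, and Applications}. Birkh\"auser, 2002.

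\end{thebibliography}

\end{document}
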